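\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,tikz,fullpage}
\usetikzlibrary{arrows}

\newcommand{\Hol}{\mathrm{Hol}}
\newcommand{\cK}{{\cal K}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The limits of measuring power in hierarchical societies\\ with opinion leaders and mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a strong hierarchical influence game, the opinions of the leaders travel through layers of mediators before they are counted. Molinero, Riquelme and Serna showed that satisfaction, and hence the Banzhaf value, is computable in polynomial time in these games. They asked whether their results extend to the Holler index and to other measures.

We show that the Holler, Deegan--Packel and Johnston values are \#P-hard in these games. The first two are also NP-hard to approximate within a factor $2^{n^{1-\varepsilon}}$, where $n$ is the number of actors.

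We then consider all the measures that weight a swing according to the size of the coalition and its number of critical players. Let $d$ be the degree of the weight as a polynomial in the latter number, and let $h$ be the number of layers. Every such measure can be computed in time $n^{O(1+\min\{d,h,\sqrt n\})}$. Under the Exponential Time Hypothesis this exponent is optimal. The term $\min\{d,h\}$ is needed for every regular measure, that is, one whose degree at each coalition size does not depend on the number of players. The term $\sqrt n$ is needed for the three values above. Under the same hypothesis, a regular measure is therefore tractable exactly when its degree is finite.

\smallskip
\noindent
\textbf{Keywords}
Influence game. Opinion leader. Mediator. Power index. Holler index. Minimal winning coalition. Computational complexity.
\end{abstract}

\section{Introduction}

In a society with opinion leaders, opinions first spread along a network and only then are they counted. Van den Brink, Rusinowska and Steffen~\cite{BRS11} evaluated the position of an actor in such a society by its \emph{satisfaction}, which counts how often the outcome agrees with the actor's initial opinion. Molinero, Riquelme and Serna~\cite{MRS16} carried this measure over to \emph{influence games}~\cite{MRS15}. They proved that it is \#P-hard already with two layers, and they found two tractable families. One consists of stars. The other consists of the \emph{strong hierarchical} games, where groups of mediators are arranged in a forest and each group influences every member of the next one.

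Satisfaction is an affine function of the Banzhaf value, so the latter is tractable in both families too. The concluding section of~\cite{MRS16} asks whether the results extend to other measures. It singles out the \emph{Holler index}, which counts the minimal winning coalitions containing a player.

In this paper we determine how far the tractability of hierarchies extends. For the Holler index the answer is negative. Its numerator, the Holler value, is \#P-hard in strong hierarchical games, and so are the Deegan--Packel and Johnston values. For the Holler and Deegan--Packel values, normalized or not, even an approximation within a factor $2^{n^{1-\varepsilon}}$ is NP-hard. Here $n$ is the number of actors and $\varepsilon>0$ is arbitrary.

To locate the boundary we study \emph{swing measures}. Such a measure adds, over the coalitions in which a player is critical, a weight that may depend on the number of players, on the size of the coalition, and on the number $c$ of its critical members. Its \emph{degree} $d$ is the degree of the weight as a polynomial in $c$. The Banzhaf and Shapley--Shubik values have degree $0$, while the three values above have infinite degree. We compute any swing measure, in a hierarchy with $h$ layers, in time
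\[
n^{O(1+\min\{d,\;h,\;\sqrt n\})}.
\]
Assuming the Exponential Time Hypothesis (ETH), none of the three terms can be improved beyond a constant factor. The lower bound in $d$ and $h$ holds for each individual swing measure that is \emph{regular}, a uniformity condition met by all the values named here. It yields a dichotomy between finite and infinite degree. The lower bound in $\sqrt n$ holds for the Holler, Deegan--Packel and Johnston values.

The source of the hardness is the following. A hierarchy reads each player once, and this is what makes satisfaction easy. However, to decide whether $m$ players are critical, we must run the hierarchy on $m$ almost identical coalitions. We construct hierarchies in which these runs evaluate $m$ different equations on the same unknowns.

The closest earlier results are the algorithms of~\cite{MRS16}. Their journal version~\cite{MRS19} also treats a power measure, which is again equivalent to the Banzhaf value. Randolph, Goktas and Greenwald~\cite{RGG25} compute Banzhaf power in trees of voting games. Weighted voting games with small weights are hierarchies with two layers, and there the Deegan--Packel value is as tractable as the Banzhaf value, while both are hard for weights in binary~\cite{MM00}. For games given by their minimal winning coalitions, Aziz~\cite{Azi08} showed that the Holler and Deegan--Packel indices are easy and the Banzhaf value is \#P-complete. Hierarchies separate these measures in the opposite direction, and we are not aware of an earlier separation of this kind. Our reductions use three standard devices: interpolation~\cite{Val79}, the grouping of Boolean variables into a few large ones~\cite{PW10}, and the multiplication of solutions to rule out approximation~\cite{JVV86}.

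Section~\ref{sec:prelim} introduces the games and the measures. Section~\ref{sec:tests} contains the main construction, and Section~\ref{sec:hard} derives the lower bounds. The matching algorithms are given in Section~\ref{sec:alg}. We close with some consequences and open problems.

\section{Preliminary concepts}
\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. For a statement $E$, $[E]$ is $1$ if $E$ holds and $0$ otherwise.

\subsection{Strong hierarchical influence games}

An \emph{influence game} $(G,f,q,N)$ consists of a digraph $G$ on $n$ vertices, the \emph{actors}, a non-negative integer label $f(u)$ for each vertex $u$, a quota $q\le n$, and a set $N$ of $\nu$ vertices, the \emph{players}. A coalition $X\subseteq N$ starts active. A vertex $u$ becomes active once $f(u)$ of its predecessors are active. The coalition is \emph{winning} if at least $q$ vertices are eventually active.

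\begin{definition}[\cite{MRS16}]
The \emph{strong hierarchical graphs} are obtained from edgeless graphs by two operations: disjoint union, and the addition of a non-empty set of new vertices, each receiving an arc from every old vertex of out-degree $0$. An influence game is \emph{strong hierarchical} if its graph is, and its players are the vertices of in-degree $0$.
\end{definition}

Unfolding the definition gives a rooted forest, which together with the labels we call a \emph{hierarchy}. Its leaves are the players. Its other nodes, the \emph{blocks}, are the sets added by the second operation. The arcs of $G$ join every vertex of a node to every vertex of its parent. Every such forest arises in this way, and it is easily recovered from $G$. The number $h$ of \emph{layers} is the largest number of nodes on a path from a leaf to a root.

The \emph{output} $y_B(X)$ of a node $B$ is the number of its vertices that $X$ activates. For a block $A$,
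\[
y_A(X)=g_A\Big(\sum_{B\text{ child of }A}y_B(X)\Big),
\qquad g_A(z)=|\{u\in A\mid f(u)\le z\}|.
\]
Conversely, let $g$ be a non-zero, non-decreasing integer function with $g(0)=0$. Taking $g(z)-g(z-1)$ vertices with label $z$, for each $z\geq1$ up to the largest possible input, gives a block with $g_A=g$ and $\max g$ vertices. We therefore describe blocks by their functions. When a function is specified only on the inputs that can occur, we complete it monotonically without increasing its maximum. All the games that we construct have positive labels.

\subsection{Swing measures}

A player $p$ is \emph{critical} in $X$ if $X$ wins and $X\setminus\{p\}$ loses. Let $c(X)$ be the number of critical players in $X$. A winning coalition is minimal exactly when $c(X)=|X|$. A \emph{veto player} belongs to every winning coalition.

\begin{definition}
Let $\omega(\nu,s,c)$, for $1\le c\le s\le\nu$, be rational numbers computable in time polynomial in $\nu$. The \emph{swing measure} with weight $\omega$ is
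\[
\mu_\Gamma(p)=\sum_{X\,:\;p\text{ critical in }X}\omega(\nu,|X|,c(X)).
\]
Let $d(\nu,s)$ be the least $d\ge0$ such that $\omega(\nu,s,\cdot)$ agrees on $[s]$ with a polynomial of degree at most $d$. The \emph{degree} of the measure is $\sup_{\nu,s}d(\nu,s)$. The measure is \emph{regular} if $d(\nu,s)$ does not depend on $\nu$.
\end{definition}

Let $\Delta\omega(\nu,s,c)=\omega(\nu,s,c+1)-\omega(\nu,s,c)$. We always have $d(\nu,s)\le s-1$. For $t\ge1$, we have $d(\nu,s)\ge t$ if and only if $\Delta^t\omega(\nu,s,c)\neq0$ for some $c\in[s-t]$.

\begin{example}
The classical values below are all regular swing measures.
\begin{center}
\begin{tabular}{lcc}
Value & $\omega(\nu,s,c)$ & $d(\nu,s)$\\ \hline
Banzhaf~\cite{Ban65} & $1$ & $0$\\
Shapley--Shubik~\cite{SS54} & $(s-1)!\,(\nu-s)!/\nu!$ & $0$\\
Johnston~\cite{Joh78} & $1/c$ & $s-1$\\
Holler~\cite{Hol82} & $[c=s]$ & $s-1$\\
Deegan--Packel~\cite{DP78} & $[c=s]/s$ & $s-1$
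\end{tabular}
\end{center}
Dividing a value by its sum over all the players gives the corresponding \emph{index}. We denote the Holler value by $\Hol$. In the oblivious model of~\cite{MRS16}, the satisfaction of a player is $2^{n-1}$ plus $2^{n-\nu}$ times its Banzhaf value.
\end{example}

Each swing measure $\mu$ gives a computational problem.
\begin{quote}
\begin{description}
\item{$\mu$-{\sc Value}}
\item{Instance:} A strong hierarchical influence game $\Gamma$ and a player $p$.
\item{Output:} $\mu_\Gamma(p)$.
\end{description}
\end{quote}

Hardness for \#P is meant under polynomial time Turing reductions. We use the ETH through the following problem.
\begin{quote}
\begin{description}
\item{\sc One-in-Three}
\item{Instance:} At most $M$ equations $x+y+z=1$ on at most $M$ variables. A variable may be repeated in an equation.
\item{Output:} Whether there is a solution with values in $\{0,1\}$.
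\end{description}
\end{quote}
Under the ETH there is a $\lambda>0$ such that {\sc One-in-Three} cannot be solved in time $O(2^{\lambda M})$. This follows from the sparsification lemma~\cite{IPZ01} and the linear size reduction from $3${\sc-Sat} in~\cite{Sch78}.

\section{Testing equations with a hierarchy}
\label{sec:tests}

In this section we construct games in which the criticality of a player depends on an equation of our choice. We start with two tools.

A \emph{bonus} for a node $B$ is a non-decreasing integer function $\pi_B$ on $\{0,\dots,|B|\}$ with $\pi_B(0)=0$. Several bonuses given to the same node are added. For a hierarchy with $n$ vertices and a bonus for each node, the \emph{score} of a coalition $X$ and the \emph{size} of the hierarchy are, respectively,
\[
\sum_B\big(3y_B(X)+\pi_B(y_B(X))\big)
\qquad\text{and}\qquad
3n+\sum_B\pi_B(|B|).
\]

\begin{lemma}
\label{lem:bonus}
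Given a hierarchy with bonuses and $h$ layers, we can construct a hierarchy on the same players, with $3h$ layers, whose number of vertices is the size and in which every coalition activates as many vertices as its score.
\end{lemma}

\begin{proof}
Insert two blocks in series directly above each node $B$. The first computes the strictly increasing function $y\mapsto y+\pi_B(y)$, and the second inverts it. The former parent of $B$, if any, receives the same input as before. The three nodes together contain $3y_B(X)+\pi_B(y_B(X))$ active vertices.
\end{proof}

So it is enough to describe a hierarchy with bonuses and a quota for the score.

The second tool records which group of players is incomplete. Let $C_0,\dots,C_m$ be disjoint non-empty sets of players, and let $W=2m+1$. Their \emph{register} is the following hierarchy. A block $A_{m+1}$ over $C_0$ outputs $W$ if $C_0\subseteq X$ and $0$ otherwise. For $i=m,\dots,1$, a block $E_i$ over $C_i$ outputs $W-i$ if $C_i\subseteq X$ and $0$ otherwise. A block $A_i$ with children $A_{i+1}$ and $E_i$ computes $z\mapsto\max\{0,z-(W-i)\}$. The register has $O(m^2)$ vertices besides the players.

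\begin{lemma}
\label{lem:register}
For $i\in[m]$, the output of $A_i$ is $W$ if $X$ contains all of $C_0,C_i,\dots,C_m$. It is $i'$ if the only one of these sets not contained in $X$ is $C_{i'}$, with $i'\ge i$. In all other cases it is $0$.
\end{lemma}

\begin{proof}
If $C_i\subseteq X$, then $A_i$ repeats the output of $A_{i+1}$. Otherwise it turns $W$ into $i$ and, as $W-i>m$, it turns any output at most $m$ into $0$. The claim follows by downward induction on $i$.
\end{proof}

We call the elements of $\Sigma=\{0,1,\dots,m,W\}$ \emph{states}. The output of $A_1$ is the \emph{initial state} of $X$.

\begin{definition}
A \emph{system of tests} consists of integers $k\ge1$, $m\ge3$ and $D\ge2$, functions $\varphi_{ij}:\{0,\dots,D-1\}\to\{0,\dots,D^2\}$ and integers $b_i\in\{-1,\dots,D^2\}$, for $i\in[m]$ and $j\in[k]$. The last test is trivial: $b_m=0$ and every $\varphi_{mj}$ is zero. For $v\in\{0,\dots,D-1\}^k$ we write
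\[
\Phi_i(v)=\sum_{j=1}^k\varphi_{ij}(v_j).
\]
We denote by $\rho$ the number of functions $\varphi_{ij}$ that are not identically zero.
\end{definition}

The players of our games are the members of non-empty sets $C_0,\dots,C_m$, with $|C_m|=1$, together with \emph{selectors} $p_{j,w}$ and $p'_{j,w}$, for $j\in[k]$ and $0\le w<D$. A vector $v$ is represented by the coalition
\[
Z_v=C_0\cup\dots\cup C_m\cup\{p_{j,v_j},\,p'_{j,v_j}\mid j\in[k]\}.
\]
All these coalitions have the same size $s=2k+\sum_i|C_i|$.

\begin{lemma}
\label{lem:main}
Fix a system of tests, the sets $C_i$, and $\sigma\in\{0,1\}$. For each $T\subseteq[m]$ there is a strong hierarchical influence game $\Gamma_T$ on these players, with $O(k+m)$ layers and
\begin{equation}\label{eq:size}
O\big((k+m)^2+(k+m+\rho)D^3+s\big)
\end{equation}
vertices, that can be constructed in time polynomial in this bound. These games have the following properties.
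\begin{enumerate}
\item[(a)] The members of $C_0$ are veto players, and every $Z_v$ is winning.
\item[(b)] A selector in $Z_v$ is critical if and only if $\sigma=1$. For $i\in[m]$, a member of $C_i$ is critical in $Z_v$ if and only if $\Phi_i(v)+[i\in T]\le b_i$.
\item[(c)] Let $X$ be a coalition different from every $Z_v$. There is an $i\in\{1,m\}$ such that, for all $T$, the coalition $X$ and all the coalitions $X\setminus\{p\}$ have the same outcome in $\Gamma_{T\cup\{i\}}$ as in $\Gamma_{T\setminus\{i\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We attach $k$ \emph{stages} in series to the block $A_1$ of the register. Each stage receives a state and outputs a state. The output of the last block of the last stage is the \emph{final state}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,b/.style={draw,minimum size=7mm}]
\node (r) at (0,0) {$r$};
\foreach \i in {1,...,5} \node[b] (B\i) at (1.7*\i,0) {$B_\i$};
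\node (o) at (10.2,0) {$r'$};
\node[b] (S) at (3.4,1.3) {$S$};
\node[b] (T) at (6.8,1.3) {$S'$};
\node (L) at (3.4,2.5) {selectors $p_{j,w}$};
\node (R) at (6.8,2.5) {selectors $p'_{j,w}$};
\draw[->] (r)--(B1); \draw[->] (B1)--(B2); \draw[->] (B2)--(B3);
\draw[->] (B3)--(B4); \draw[->] (B4)--(B5); \draw[->] (B5)--(o);
\draw[->] (S)--(B2); \draw[->] (T)--(B4);
\draw[->,dashed] (L)--(S); \draw[->,dashed] (R)--(T);
\end{tikzpicture}
\caption{Stage $j$. On the dashed arcs each selector passes through a private block.\label{fig:stage}}
\end{figure}

\smallskip
\noindent
\textbf{Step 1: The stages.}
Fix $j\in[k]$ and see Figure~\ref{fig:stage}. At this stage, the \emph{wide} states are $0$, $m-1$, $W$, and those $i\in[m]$ for which $\varphi_{ij}$ is not identically zero. The other states are \emph{narrow}. In particular, $m$ is narrow. Define an increasing map $P$ on $\Sigma$ by setting $P(0)=0$ and placing two consecutive states at distance $1$ if both are narrow, and at distance $D+5$ otherwise. If $\rho_j$ of the functions $\varphi_{1j},\dots,\varphi_{mj}$ are non-zero, then $P(W)=O(m+(\rho_j+1)D)$. Put $J=2$ if $\sigma=0$, and $J=P(W)+D$ if $\sigma=1$.

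Each selector has a private parent block. It multiplies the output of $p_{j,w}$ by $D+w$, and that of $p'_{j,w}$ by $2D-1-w$. The private blocks of the unprimed selectors are the children of a block $S$, and those of the primed selectors are the children of a block $S'$. Both $S$ and $S'$ send $0$ to $0$, and $z\ge D$ to $J+\min\{z-D,D\}$. Write their outputs as $J+x$ and $J+x'$.

Thus $x=-J$ if $X$ has no unprimed selector of this stage, $x=w$ if $p_{j,w}$ is the only one, and $x=D$ if there are several. In the same way, $x'$ is $-J$, $D-1-w$ or $D$. We say that $X$ is \emph{matched} at this stage if its selectors there are exactly $p_{j,w}$ and $p'_{j,w}$, for some $w$. As $J\ge2$, this happens if and only if $x+x'=D-1$.

On the incoming state $r$, five blocks $B_1,\dots,B_5$ output, in this order,
\begin{align*}
y_1&=P(r),\\
y_2&=\max\{0,\,y_1+x\},\\
y_3&=\begin{cases}P(i)&\text{if }P(i)\le y_2\le P(i)+D\text{ for some wide state }i,\\ y_2&\text{otherwise,}\end{cases}\\
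y_4&=\max\{0,\,y_3+x'\},\\
r'&=\delta(y_4).
\end{align*}
Here $B_2$ and $B_4$ subtract $J$ from the sum of their two children. The map $\delta$ is non-decreasing and takes values in $\Sigma$. For a wide state $i$, it equals $i$ on the interval $[P(i)-4,P(i)+D]$. For a narrow state $i$, it equals $i$ at the point $P(i)+D-1$ and nowhere else. Such a map exists: these intervals and points are disjoint and ordered like the states, and every gap between them borders the interval of a wide state, to which we assign the gap. All five functions are non-decreasing and send $0$ to $0$. The stage has $O(m+\rho_jD+D^2)$ vertices.

\smallskip
\noindent
\textbf{Step 2: The final state.}
Suppose first that $\sigma=1$ and that $x$ or $x'$ equals $-J$. Then $y_4\le D$, so $r'=0$, whatever $r$ is.

In all other cases $-2\le x,x'\le D$. If $r$ is wide, then $P(r)-2\le y_3\le P(r)$, so $r'=r$. If $r$ is narrow, then $P(r)+x$ avoids the intervals collapsed by $B_3$. Hence $y_4=P(r)+x+x'$, and $r'=r$ if and only if $X$ is matched. Moreover, $r'$ is non-decreasing in $r$ and the state $m-1$ is fixed. So states at most $m-1$ remain at most $m-1$, and the state $m$ goes to $m-1$, $m$ or $W$.

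Together with Lemma~\ref{lem:register}, this gives four facts.
\begin{enumerate}
\item[(F1)] If $C_0\not\subseteq X$, the final state is $0$.
\item[(F2)] The final state of $Z_v$ is $W$. After removing one selector it is $W$ if $\sigma=0$, and $0$ if $\sigma=1$. After removing one member of $C_i$, for $i\in[m]$, it is $i$.
\item[(F3)] The final state is $m$ only if $X=Z_v\setminus C_m$ for some $v$.
\item[(F4)] If $C_m\not\subseteq X$, the final state belongs to $\{0,m-1,m,W\}$.
\end{enumerate}

\smallskip
\noindent
\textbf{Step 3: Scoring the tests.}
For $i\in[m]$, let $Z_v^i$ be $Z_v$ without one member of $C_i$. It will not matter which one. Consider stage $j$ on this coalition, and put $w=v_j$. The selectors, their private blocks, $S$ and $S'$ have a total output that does not depend on $w$. The remaining outputs are as follows.
\begin{center}
\begin{tabular}{lccccc}
 & $B_1$ & $B_2$ & $B_3$ & $B_4$ & $B_5$\\ \hline
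$i$ narrow & $P(i)$ & $P(i)+w$ & $P(i)+w$ & $P(i)+D-1$ & $i$\\
$i$ wide & $P(i)$ & $P(i)+w$ & $P(i)$ & $P(i)+D-1-w$ & $i$
\end{tabular}
\end{center}
Up to a term independent of $w$, the stage thus contributes $6w$ to the score if $i$ is narrow, and nothing if $i$ is wide.

Give each selector $p_{j,w}$ the bonus $6(D-1-w)$ for being active. For each wide $i\in[m]$, consider the window of outputs $P(i)+u$, $0\le u<D$. Along this window, let the bonus of $B_2$ have the same increments as $(D^2+6)u+\varphi_{ij}(u)$, and let the bonus of $B_4$ have the same increments as $D^2u$. These increments are positive. All other increments of the two bonuses are zero.

Up to a term independent of $w$, the stage now contributes
\[
\begin{cases}
6w-6w=0=\varphi_{ij}(w)&\text{if $i$ is narrow,}\\
-6w+(D^2+6)w+\varphi_{ij}(w)-D^2w=\varphi_{ij}(w)&\text{if $i$ is wide.}
\end{cases}
\]
In the first line we used that the outputs of $B_2$ for a narrow state form an interval that meets no window. These bonuses add $O((\rho_j+1)D^3)$ to the size.

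Finally, give the last block the bonus $r\mapsto r$. The score of $Z_v^i$ is now $\kappa_i+\Phi_i(v)$, where $\kappa_i$ does not depend on $v$. The size is within~\eqref{eq:size}.

\smallskip
\noindent
\textbf{Step 4: Aligning the tests.}
Put $\theta_i=\kappa_i+b_i$. We claim that $\sum_{i=2}^m|\theta_i-\theta_{i-1}|$ is within~\eqref{eq:size}. Fix $v=0$ and let $i$ run from $1$ to $m$. The contribution of the stages to the score of $Z_0^i$ is non-decreasing in $i$, so its total variation is at most the size. By Lemma~\ref{lem:register}, the output of each of the $O(m)$ blocks of the register has total variation at most $2W$. The number of active players is constant. The sequences $\Phi_i(0)$ and $b_i$ have total variation $O((\rho+m)D^2)$. This proves the claim.

For $i=2,\dots,m$ we add one bonus. If $\theta_i<\theta_{i-1}$, the last block receives $\theta_{i-1}-\theta_i$ whenever its output is at least $i$. This is earned by $Z_v^{i'}$ exactly when $i'\ge i$. Otherwise $A_i$ receives $\theta_i-\theta_{i-1}$ whenever its output is $W$. This is earned by $Z_v^{i'}$ exactly when $i'<i$.

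Each of these bonuses cancels one of the differences $\theta_i-\theta_{i-1}$ and preserves the others. Hence there is a constant $\theta$ such that, for all $i$ and $v$, the score of $Z_v^i$ is
\[
\theta+\Phi_i(v)-b_i.
\]
By the claim, the size $n'$ is still within~\eqref{eq:size}. As $\theta$ is the score of $Z_v^m$, we have $0\le\theta\le n'$.

\smallskip
\noindent
\textbf{Step 5: The quota.}
Let $\Lambda=n'+2$. In the last block, replace the bonus $r\mapsto r$ by
\[
r\ \mapsto\ r+[r\in T]+\Lambda\,[r\ge1]+\Lambda\,[r=W],
\]
which is also non-decreasing. Set $q=\Lambda+\theta+1$, and let $\Gamma_T$ be the game given by Lemma~\ref{lem:bonus}.

A coalition with final state $0$ loses, and one with final state $W$ wins. The coalition $Z_v^i$ wins if and only if $\Phi_i(v)+[i\in T]>b_i$. With (F1) and (F2), this proves (a) and (b).

For (c), note that adding $i$ to $T$ changes only the scores of the coalitions with final state $i$. If neither $X$ nor any $X\setminus\{p\}$ has final state $m$, take $i=m$. Otherwise, by (F3), $X$ consists of some $Z_v\setminus C_m$ and at most one more player. As $X\ne Z_v$ and $|C_m|=1$, we get $C_m\not\subseteq X$. By (F4), and since $m\ge3$, no subset of $X$ has final state $1$. So we can take $i=1$.
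\end{proof}

Property (c) lets us cancel all the coalitions that do not represent a vector, whatever the measure is.

\begin{lemma}
\label{lem:diff}
Let $\{1,m\}\subseteq U\subseteq[m]$, with $|C_i|=1$ for $i\in U$, and let $p\in C_0$. For every swing measure $\mu$,
\begin{equation}\label{eq:diff}
\sum_{T\subseteq U}(-1)^{|T|}\mu_{\Gamma_T}(p)
=\sum_{v\,:\;\Phi_i(v)=b_i\text{ for all }i\in U}\Delta^{|U|}\omega(\nu,s,c_v),
\end{equation}
where
\[
c_v=|C_0|+2k\sigma+\sum_{i\in[m]\setminus U}|C_i|\cdot[\Phi_i(v)\le b_i].
\]
\end{lemma}

\begin{proof}
The contribution of a coalition $X$ to $\mu_{\Gamma_T}(p)$ is determined by the outcomes of $X$ and of the coalitions obtained by removing one member. If $X$ is not a $Z_v$, then by Lemma~\ref{lem:main}(c) its contributions to the left side cancel in pairs.

Now let $X=Z_v$, where $p$ is always critical. If $\Phi_i(v)\ne b_i$ for some $i\in U$, then by Lemma~\ref{lem:main}(b) the set of critical players does not depend on whether $i\in T$. The contributions again cancel in pairs. Otherwise $Z_v$ has $c_v+|U|-|T|$ critical players in $\Gamma_T$, and
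\[
\sum_{T\subseteq U}(-1)^{|T|}\omega(\nu,s,c_v+|U|-|T|)=\Delta^{|U|}\omega(\nu,s,c_v).\qedhere
\]
\end{proof}

\section{The hardness of computing swing measures}
\label{sec:hard}

We first answer the question about the Holler index. Recall that counting the independent sets of a graph is \#P-hard~\cite{Val79,PB83}.

\begin{theorem}
\label{the:sharp}
In strong hierarchical influence games, computing the Holler value, the Deegan--Packel value or the Johnston value of a player is \#P-hard.
\end{theorem}

\begin{proof}
Let $H$ be a graph on $[k]$ with $t\ge1$ edges. Take $D=2$, $m=t+2$, $\sigma=1$ and $U=\{1,m\}$. Tests $1$ and $m$ have $\Phi_i=0$ and $b_i=0$. Each other test $i$ corresponds to an edge $\{j,j'\}$, with $\Phi_i(v)=v_j+v_{j'}$ and $b_i=1$. Let $|C_0|=\alpha$, and let the other sets $C_i$ be singletons. Then $s=\alpha+2k+t+2$.

Let $M_e$ be the number of vectors $v$ for which exactly $e$ edges have $\Phi_i(v)\le1$. So $M_t$ is the number of independent sets of $H$. By Lemma~\ref{lem:diff}, evaluating the measure in four games gives
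\[
\sum_{e=0}^tM_e\,\Delta^2\omega(\nu,s,\alpha+2k+e).
\]
For the Holler value this sum is $M_t$, and for the Deegan--Packel value it is $M_t/s$.

For the Johnston value, $\Delta^2\omega(\nu,s,c)=\int_0^1x^{c-1}(1-x)^2\,dx$. Taking $\alpha=1,\dots,t+1$ gives a linear system for $M_0,\dots,M_t$. Its matrix is the Gram matrix of $1,x,\dots,x^t$ for the weight $x^{2k}(1-x)^2$ on $[0,1]$. It is therefore non-singular, and we recover $M_t$ in polynomial time.
\end{proof}

For the next two results we \emph{pack} an instance of {\sc One-in-Three}. Let $k\ell\ge M$ and $D=2^\ell$. Split the variables into $k$ batches of at most $\ell$, and let the binary digits of $v_j$ give the values of batch $j$. Split the equations into $k$ batches of at most $\ell$ too. Add up the equations of batch $i$ with multipliers $1,4,4^2,\dots$, and write the result as $\Phi_i(v)=b_i$.

Each original left side is at most $3$, so this equation holds if and only if all the equations of its batch hold. The numbers $\varphi_{ij}(w)$ and $b_i$ are smaller than $4^\ell=D^2$. Each original equation involves at most three batches of variables, so $\rho\le3M$.

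\begin{theorem}
\label{the:degree}
Assume the ETH. There are absolute constants $\gamma>0$ and $K_0$ such that the following holds for every integer $K\ge K_0$. No regular swing measure of degree at least $K$ can be computed in time $O(n^{\gamma K})$ on the strong hierarchical influence games with at most $K$ layers.
\end{theorem}

\begin{proof}
Fix $k\ge1$ and a regular swing measure of degree at least $5k$. By regularity there is a constant $s$ such that $d(\nu,s)\ge5k$ for every $\nu\ge s$. In particular $s\ge5k+1$.

Pack an instance of {\sc One-in-Three} with $\ell=\lceil M/k\rceil$, and use the resulting equations as tests $1,\dots,k$. Take $m=k+2$ and $U=[k]\cup\{m\}$, with $|C_i|=1$ for $i\in U$. The remaining test has $\Phi_{k+1}=0$ and $b_{k+1}\in\{-1,0\}$. We require
\[
|C_0|+|C_{k+1}|=g,\qquad\text{where } g=s-3k-1\ge2k.
\]
Then every $Z_v$ has size $s$, and the number of players is $\nu=s-2k+2kD$.

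The number $c_v$ does not depend on $v$. It is $|C_0|+2k\sigma$ if $b_{k+1}=-1$, and $g+2k\sigma$ if $b_{k+1}=0$. As we vary $|C_0|$, $b_{k+1}$ and $\sigma$, it takes every value in
\[
\{1,\dots,g\}\cup\{2k+1,\dots,2k+g\}=[s-k-1].
\]
Since $d(\nu,s)\ge k+1$, one of these choices has $\Delta^{k+1}\omega(\nu,s,c_v)\neq0$. Hence the instance has a solution if and only if~\eqref{eq:diff} is non-zero for some choice.

The number of games involved is independent of $M$. They have at most $\gamma_1k$ layers, for an absolute constant $\gamma_1\ge5$. They have $O(M\,8^{M/k})$ vertices, which is at most $2^{4M/k}$ for large $M$. Suppose that the measure can be computed on such games in time $O(n^a)$, with $a\ge1$. Including the construction of the games and the arithmetic, we solve {\sc One-in-Three} in time $O(2^{\gamma_2aM/k})$, for an absolute constant $\gamma_2$. The ETH then gives $a>\lambda k/\gamma_2$. Taking $k=\lfloor K/\gamma_1\rfloor$ proves the theorem.
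\end{proof}

Some condition like regularity is needed here. The weight $[c=s=\nu]$ has infinite degree, but it only involves the grand coalition.

The narrow states of Lemma~\ref{lem:main} were introduced for the next result. They keep the number of vertices quadratic in $k$ even when $D$ is a small power of $k$.

\begin{theorem}
\label{the:sqrt}
Assume the ETH. In strong hierarchical influence games with $n$ actors, none of the Holler, Deegan--Packel and Johnston values can be computed in time $n^{o(\sqrt n)}$.
\end{theorem}

\begin{proof}
Pack a large instance of {\sc One-in-Three} with $\ell=\lfloor\frac14\log_2M\rfloor$ and $k=\lceil M/\ell\rceil$, and use the equations as tests $1,\dots,k$. Take $m=k+1$, $U=[m]$ and $\sigma=1$, and let all the sets $C_i$ be singletons. Then $c_v=2k+1=s-m$.

For the three values, $\Delta^m\omega(\nu,s,s-m)$ equals, respectively,
\[
1,\qquad\frac1s,\qquad\frac{(-1)^m\,m!}{s(s-1)\cdots(s-m)}.
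\]
So~\eqref{eq:diff} is non-zero if and only if the instance has a solution.

There are $2^m=2^{o(M)}$ games. As $D^3\le M^{3/4}$, each has
\[
n=O(k^2+M^{7/4})=O(M^2/\log^2M)
\]
vertices. Thus $\sqrt n\log n=O(M)$, and an algorithm with time $n^{o(\sqrt n)}$ would solve {\sc One-in-Three} in time $2^{o(M)}$.
\end{proof}

An alternating sum says nothing about approximation. For our last lower bound we use simpler stages, which allow us to analyze the minimal winning coalitions directly.

\begin{theorem}
\label{the:approx}
Let $\varepsilon>0$. In strong hierarchical influence games with $n$ actors, it is NP-hard to approximate the Holler value or the Deegan--Packel value of a player within a factor $2^{n^{1-\varepsilon}}$. The same holds for the two normalized indices.
\end{theorem}

\begin{proof}
Deciding whether a non-empty graph $H_0$ has an independent set of size $\tau\ge2$ is NP-hard. Add a set $Y$ of $\tau-1$ new vertices, adjacent to all of $H_0$ but not to each other. Let the resulting graph $H$ have vertex set $[k]$ and edges $e_1,\dots,e_m$.

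\smallskip
\noindent
\textbf{Step 1: An auxiliary game.}
Take the register of singletons $C_i=\{u_i\}$, $0\le i\le m$. For each $j\in[k]$, add two players $t_j,\bar t_j$ and a stage. In this stage, a block outputs $2W+1$ if $t_j\in X$, outputs $2W$ if only $\bar t_j\in X$, and outputs $0$ otherwise. Its children are $\bar t_j$ and a private block that doubles $t_j$. Calling this output $z$, the stage transforms the state $r$ by three blocks:
\[
y_1=2r,\qquad y_2=\max\{0,\,y_1+z-2W\},\qquad r'=\lfloor y_2/2\rfloor.
\]
If $X$ contains neither player, then $r'=0$. Otherwise $y_2=2r+[t_j\in X]$ and $r'=r$.

On the output $y_2=2i+w$, with $w\in\{0,1\}$, give the second block the bonus $i+w\,[i\in[m]\text{ and }j\in e_i]$. Give $u_i$ the bonus $ki$ for being active. Let $\Lambda$ be $2$ plus the sum of the maxima of these bonuses, and give the last block the bonus $\Lambda[r\ge1]+\Lambda[r=W]$.

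In the auxiliary game, a coalition wins if its total bonus is at least $Q=\Lambda+k\sum_{i=1}^mi+2$. So final state $W$ wins, final state $0$ loses, and $u_0$ is a veto player. A minimal winning coalition containing all the $u_i$ must have exactly one player of each pair. It is thus of the form
\[
Z_I=\{u_0,\dots,u_m\}\cup\{t_j\mid j\in I\}\cup\{\bar t_j\mid j\notin I\},\qquad I\subseteq[k].
\]
For $i\ge1$, the total bonus of $Z_I\setminus\{u_i\}$ is $Q-2+|I\cap e_i|$. Removing any other player gives final state $0$. Hence $Z_I$ is minimal winning if and only if $I$ is independent.

\smallskip
\noindent
\textbf{Step 2: Committees.}
Let $R\ge2k+m+1$. Replace each $t_j$ by a one-vertex block over a committee of $2R$ new players, activated by half of them. Do the same with each $u_i$, $i\ge1$, using $2R(k+1)$ new players. The numbers of ways of choosing half of these committees are
\[
K=\binom{2R}{R}\ge2^R\qquad\text{and}\qquad K'=\binom{2R(k+1)}{R(k+1)}\ge K^{k+1}.
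\]
If the hierarchy now has $n_0$ vertices, multiply all the bonuses and $Q$ by $3n_0+1$, and apply Lemma~\ref{lem:bonus} with this quota. A score exceeds the total bonus by at most $3n_0$, so the outcome is decided by the bonuses alone. We obtain a strong hierarchical influence game with $n\le R\,k^{O(1)}$ vertices.

Its minimal winning coalitions arise from those of the auxiliary game by choosing exactly half of each committee used. Those that avoid the committee of some $u_i$ number at most $2^{2k+m+1}(K')^{m-1}K^k\le(K')^m$. All of them contain $u_0$, so their total number is
\[
\Hol(u_0)=(K')^m\Big(\eta+\sum_{I\text{ independent}}K^{|I|}\Big),\qquad0\le\eta\le1.
\]

\smallskip
\noindent
\textbf{Step 3: The gap.}
Put $L=(K')^mK^{\tau-1}$. If $H_0$ has an independent set of size $\tau$, then $\Hol(u_0)\ge KL$. Otherwise $\Hol(u_0)\le2^{k+1}L$.

For the indices, let $p$ belong to the committee of some $t_j$ with $j\in Y$. The independent sets containing $j$ are subsets of $Y$, so in both cases $L/2\le\Hol(p)\le2^{k+1}L$. The Deegan--Packel value of a player lies between its Holler value divided by $n$ and its Holler value. The sum of the Holler values lies between $\Hol(u_0)$ and $n\Hol(u_0)$, and the sum of the Deegan--Packel values is $\Hol(u_0)$. So both indices of $p$ are at most $2^{k+1}/K$ in the first case, and at least $1/(2^{k+2}n)$ in the second.

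Each of the two values of $u_0$ and the two indices of $p$ therefore separates the cases by a factor of at least $2^{R-2k-3}/n$. When $R$ is a sufficiently large fixed power of $k$, this factor exceeds $2^{2n^{1-\varepsilon}}$.
\end{proof}

The Johnston value behaves differently, since it is within a factor $\nu$ of the Banzhaf value.

\section{Algorithms for swing measures}
\label{sec:alg}

We now show that the exponents in Theorems~\ref{the:degree} and~\ref{the:sqrt} are attained. The first algorithm extends the dynamic programming of~\cite{MRS16} by following several coalitions at once. The second also passes information from the root toward the leaves.

Add an empty block as the common parent of all the roots. For a node $B$, let $N_B$ be the set of players in its subtree, and let $a_B(X)$ be the number of active vertices in that subtree. Both $a_B(X)$ and $y_B(X)$ depend only on $X\cap N_B$. For a block $A$, $a_A$ is $y_A$ plus the sum of $a_B$ over the children $B$ of $A$.

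\begin{lemma}
\label{lem:moments}
For a player $p$ and integers $s\ge1$ and $e\ge0$, the sum of $\binom{c(X)-1}{e}$ over the coalitions $X$ of size $s$ in which $p$ is critical can be computed in time $n^{O(e+1)}$.
\end{lemma}

\begin{proof}
Multiplied by $e!$, the sum counts the tuples $(X,p_0,\dots,p_e)$ in which $|X|=s$, $p_0=p$, and $p_0,\dots,p_e$ are distinct critical members of $X$.

For each node $B$, we count the ways of choosing $X\cap N_B$ and placing some of the marks $p_0,\dots,p_e$ on distinct members of it. The mark $p_0$ is placed if and only if $p\in N_B$, and then it is placed on $p$. We classify the choices by $|X\cap N_B|$, by the set of marks placed, and by the pairs $(a_B,y_B)$ of the $e+2$ coalitions $X,X\setminus\{p_0\},\dots,X\setminus\{p_e\}$. The table has at most $2^{e+1}(n+1)^{2e+5}$ entries.

The table of a player is immediate. For a block $A$, we combine the tables of the children one at a time, adding the numerical indices and requiring disjoint sets of marks. Then we apply $g_A$ for each of the $e+2$ coalitions. At the root, the indices tell us which of these coalitions win.
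\end{proof}

\begin{lemma}
\label{lem:contexts}
For a player $p$ and all $s$ and $c$, the number of coalitions of size $s$ with exactly $c$ critical players, one of which is $p$, can be computed in time $n^{O(\min\{h,\sqrt n\})}$.
\end{lemma}

\begin{proof}
A \emph{context} for a node $B$ is a function $\chi:\{0,\dots,|B|\}\to\{0,\dots,q\}$. It represents the number of active vertices outside the subtree of $B$, truncated at $q$, as a function of the output of $B$.

We define a set $\cK_B$ of contexts for each node. At the root it contains only the zero function. For a child $B$ of $A$, it consists of the functions
\[
\chi_{\alpha,\beta}(y)=\min\big\{q,\ \alpha+g_A(y+\beta)+\chi(g_A(y+\beta))\big\},
\qquad\chi\in\cK_A,\quad0\le\alpha,\beta\le n.
\]
We have the two bounds
\[
|\cK_B|\le(n+1)^2|\cK_A|\qquad\text{and}\qquad|\cK_B|\le(n+1)^{|B|+1}.
\]
The first gives $|\cK_B|\le(n+1)^{2h}$. Going up from $B$, we also reach a node with at most $\sqrt n$ vertices after at most $\sqrt n$ steps. Using the second bound at that node, and the first along the way, gives $|\cK_B|\le(n+1)^{3\sqrt n+1}$. All the sets can be listed from the root downward, removing duplicates.

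Say that $p'\in X\cap N_B$ is \emph{$(B,\chi)$-critical} if
\[
a_B(X\setminus\{p'\})+\chi\big(y_B(X\setminus\{p'\})\big)<q.
\]
For each $\chi\in\cK_B$, we count the sets $X\subseteq N_B$ according to $|X|$, $a_B(X)$, $y_B(X)$ and the number of $(B,\chi)$-critical members. If $p\in N_B$, we count only the sets in which $p$ is such a member. The tables of a player are immediate.

Let $A$ be a block and let $\chi\in\cK_A$. Fix the totals $\alpha^*$ and $\beta^*$ of $a_B(X)$ and $y_B(X)$ over the children $B$ of $A$. They determine $a_A(X)$ and $y_A(X)$. Suppose that a child $B$ has $a_B(X)=a$ and $y_B(X)=y$. Removing a player of $N_B$ does not affect the other children. So a member of $X\cap N_B$ is $(A,\chi)$-critical if and only if it is $(B,\chi_{\alpha^*-a,\,\beta^*-y})$-critical.

Thus, once the totals are fixed, the relevant count for each child depends only on its own four indices, and it is already tabulated. We combine the children one at a time by adding indices, and keep the entries with totals $\alpha^*$ and $\beta^*$. This takes polynomial time for each $\chi$, $\alpha^*$ and $\beta^*$.

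At the root, the entries with at least $q$ active vertices give the required numbers.
\end{proof}

\begin{theorem}
\label{the:alg}
A swing measure of degree $d\le\infty$ can be computed, in strong hierarchical influence games with $n$ actors and $h$ layers, in time
\[
n^{O(1+\min\{d,\,h,\,\sqrt n\})}+n^{O(1)},
\]
where only the constant in the second exponent depends on the measure.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:contexts} gives the coefficient of each $\omega(\nu,s,c)$ in $\mu_\Gamma(p)$. If $d$ is finite, we can instead use Newton's formula
\[
\omega(\nu,s,c)=\sum_{e=0}^{\min\{d,\,s-1\}}\Delta^e\omega(\nu,s,1)\binom{c-1}{e}
\]
and Lemma~\ref{lem:moments}. We run the algorithm with the smaller bound. Evaluating the weights and the final sum takes polynomial time.
\end{proof}

Combining Theorems~\ref{the:degree} and~\ref{the:alg} gives the dichotomy.

\begin{corollary}
Assume the ETH. For a regular swing measure $\mu$, the $\mu$-{\sc Value} problem is solvable in polynomial time if and only if $\mu$ has finite degree.
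\end{corollary}

\section{Conclusions and open problems}

The tractability of satisfaction in strong hierarchical influence games extends to every swing measure of finite degree, including the Shapley--Shubik value. It also extends to every swing measure when the number of layers is bounded. Under the ETH, it extends to no other regular swing measure when the number of layers is unrestricted. Under the same hypothesis, the Holler, Deegan--Packel and Johnston values have complexity $n^{\Theta(\sqrt n)}$.

The conclusions of~\cite{MRS16} also mention a variant of the Rae index. It counts the minimal winning coalitions that contain a player and the maximal losing coalitions that omit it. For a veto player, in a game where $N$ wins, this is the Holler value plus one. Our reductions for the Holler value all query veto players, so they apply to this variant too.

The other tractable family of~\cite{MRS16} poses no such difficulty. In a star influence game, two players are interchangeable if they have the same arcs to and from the center and their labels agree after truncation at $2$. There are boundedly many classes of this kind. Enumerating how many players a coalition takes from each class computes any swing measure in polynomial time.

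Our games also have ordered binary decision diagrams of polynomial size. It is enough to read the players group by group along the chain of blocks, remembering the score so far, the current output on the chain and the partial sum of the current group. Hence Theorem~\ref{the:sharp} also holds for simple games given by such diagrams, a representation used for computing power indices in~\cite{Bol11}.

We leave two problems open. Our results concern the influence game itself, which is the game behind the oblivious model of~\cite{MRS16}. In the non-oblivious model the initial decisions of mediators and followers also matter, and we do not know whether the same dichotomy holds. Also, Theorem~\ref{the:approx} concerns relative error. It remains to determine whether the Holler and Deegan--Packel indices of a hierarchy can be estimated in polynomial time with an inverse polynomial additive error.

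\end{document}
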